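# Almost Sure Convergence to Barycenters in Averaged Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are often combined or regularized by averaging several denoisers during sampling. Convex score composition, MultiDiffusion, patch composites and smoothed closed-form models all take this form. The average is generally not the denoiser of any distribution, so time reversal does not identify the output. This paper determines what such samplers generate when the individual denoisers are exact. For arbitrary compactly supported data, every limit point is almost surely a barycenter of nearest data points, one from each model. For finite data, and for data on analytic manifolds with densities bounded below, the whole trajectory converges. For finite data we find the exact support of the output, with no genericity assumption. Stochastic samplers return precisely the local minimizers of a nearest-neighbor energy, while deterministic samplers also return certain one-sided equilibria. Finally, stopping the probability flow ODE at noise level $\sigma$ changes its output with probability $\exp(-\Theta(\sigma^{-2}))$ if these two supports agree, and $\exp(-\Theta(\log^2\sigma))$ if they do not.

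## 1. Introduction

### 1.1. Context

A diffusion model generates a sample by following a denoiser from high noise to zero noise [1, 2]. With the exact denoiser, the sampler retraces the noising process and ends on the support of the data.

Many methods run the same sampler with an average of several denoisers, which we call *experts*. The experts may represent different concepts [3], different views of an image [4], overlapping windows [5, 6], or perturbed copies of one model [7]. The intended output is a *barycenter*: an average of one genuine sample from each expert.

It is not clear that this is what happens. At low noise, an expert acts as a projection onto its data, except near points with several nearest neighbors. There it returns a blend, and the sampler has equilibria supported by such blends. For a single expert these equilibria are avoided almost surely, because the law of the sampler is known at every time. For an average the law is unknown. This paper settles whether averaged samplers converge to barycenters, and to which ones.

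### 1.2. Contributions and Overview

Our contributions are as follows.

(i) For arbitrary compactly supported data, we prove a non-asymptotic bound on the posterior variance of the experts along the averaged sampler. We deduce that all limit points are almost surely barycenters of nearest data points. For subanalytic supports with a lower mass bound, the trajectory converges.

(ii) For finite data, we determine the support of the output of the probability flow ODE, of DDIM, and of the reverse SDEs. Deterministic and stochastic samplers can have different supports.

(iii) For every finite data set, we determine the order of the exponent in the probability that early stopping changes the output of the ODE.

All three rest on one observation: the posterior variance is, up to scaling, the divergence of the denoiser. A trajectory that remains undecided therefore expands volume, and only a limited volume is available.

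Section 2 describes the models. Sections 3, 4 and 5 contain contributions (i), (ii) and (iii), and Section 6 concludes. Lemmas are stated in the main text and proved in Appendix A.

### 1.3. Literature Review

For a single score, support recovery is studied in [8, 9]. Baptista et al. [10] pass to logarithmic time and prove that the interiors of Voronoi cells trap the empirical ODE. We use their time change, and Lemma 4.6 extends their trapping argument to limits on cell boundaries. Almost sure convergence to a training point is proved in [11]; see also [12].

Combining scores does not in general sample the corresponding product of densities [3]. The closest work to ours is [13, 14]. For mixtures of two scores, Liu and Zuazua [13] identify the limiting distance potential. For finite data they obtain convergence to critical points, with a rate when the limit lies inside a cell. Critical points include the blends described above. The paper [14] treats guidance and composition of empirical fields. It decides whether an interface point has a null basin by linearizing about isolated boundary-layer profiles. For identity views, the ODE part of Theorem 4.2 overlaps with that analysis. Our arguments need no hypothesis on interfaces, and also cover partial views, non-atomic data, discrete time and stochastic samplers.

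Scarvelis et al. [7] identify barycenters as the outputs of their smoothed model through the zero-temperature limit of the softmax. Justifying that limit along a trajectory requires control of ties, which we provide. Patch composites are studied experimentally in [6]. For related local score machines, Kamb and Ganguli [15] characterize the limit assuming that the trajectory and its derivative converge. Those machines are not gradient systems and lie outside our setting.

Three further ideas have precedents. Swenson, Murray and Kar [16] use a volume argument to study best-response dynamics in potential games. Our variance bound is a counterpart of the I-MMSE identity [17]. The use of the Łojasiewicz inequality for averaged projections is developed in [18].

## 2. Averaged Diffusion Models

Subsection 2.1 defines the samplers, Subsection 2.2 the denoisers, and Subsection 2.3 the associated potential. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and the sampler.

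### 2.1. Reverse Process

Write the noise level as $\sigma=e^{-s}$. A denoiser $D(y,s)$ defines the score $e^{2s}(D-y)$. The variance exploding reverse processes then take the form
$$
dy=(1+\alpha)\big(D(y,s)-y\big)\,ds+\sqrt{2\alpha}\,e^{-s}\,dW,\qquad y(s_0)\sim\mathcal N(0,\varsigma^2I_d), \tag{2.1}
$$
where $\varsigma>0$ and $W$ is a Brownian motion independent of $y(s_0)$. The choice $\alpha=0$ is the probability flow ODE, and $\alpha=1$ is the usual reverse SDE. Variance preserving processes reduce to (2.1) on dividing the state by the signal scale. We also use the Ornstein–Uhlenbeck process
$$d\zeta=-\alpha\zeta\,ds+\sqrt{2\alpha}\,dW,\qquad \zeta(s_0)=0.$$

DDIM [2] uses a grid $s_0=t_0<t_1<\cdots$, with $t_n\to\infty$ and gaps bounded by some $h<\infty$. Its iteration is
$$y_{n+1}=y_n+\gamma_n\big(D(y_n,t_n)-y_n\big),\qquad \gamma_n=1-e^{t_n-t_{n+1}}.$$
If $\underline s$ is the last grid time not exceeding $s$, the iterates are interpolated by
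$$
y'(s)=D\big(y(\underline s),\underline s\big)-y(s). \tag{2.2}
$$
We regard the ODE as the case $\underline s=s$, $h=0$, in which every time is a grid time. We call these two samplers *deterministic*.

### 2.2. Averaged Denoisers

Expert $k\in\{1,\dots,K\}$ has a data distribution $\mu_k$ on $\mathbb R^{d_k}$, a weight $\lambda_k$, and an affine view $T_ky=P_ky+\epsilon_k$ of the state. Its posterior is proportional to
$$\exp\big(-\tfrac12e^{2s}|T_ky-x|^2\big)\,\mu_k(dx).$$
Denote the posterior mean and covariance by $m_k(y,s)$ and $\Sigma_k(y,s)$. The following assumption is in force throughout.

**Assumption 2.1.** Each $\mu_k$ has compact support $A_k$, each $P_k$ is onto, and each $\lambda_k$ is positive. The matrix $M=\sum_k\lambda_kP_k^\top P_k$ is invertible.

For a tuple $a=(a_1,\dots,a_K)$, define the barycenter and the averaged denoiser by
$$
\beta(a)=M^{-1}\sum_k\lambda_kP_k^\top a_k,\qquad D=\beta(m_1,\dots,m_K).
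$$
Scaling all weights leaves $D$ unchanged, so we normalize to $M\succeq I$. Write $|y|_M^2=\langle My,y\rangle$. Let $A=\prod_kA_k$, $\mathcal B=\beta(A)$ and $R=\max_{z\in\mathcal B}|z|$. Then $|D|\le R$.

**Example 2.2.** Taking $T_k=I$ and $\sum_k\lambda_k=1$ gives a convex combination of scores. Orthogonal views give the sampler of [4].

**Example 2.3.** Taking the $T_k$ to be crops and $\lambda_k=1$ gives MultiDiffusion [5]. With empirical patch distributions it gives the composite of [6] for a fixed patch set.

**Example 2.4.** Taking $\mu_k=\mu$, $P_k=I$ and $\lambda_k=1/K$ gives the smoothed score of [7], with the perturbations $\epsilon_k$ held fixed in the variable $y$.

### 2.3. Properties of the Averaged Score

Define the combined posterior covariance and variance by
$$\Gamma=\sum_k\lambda_kP_k^\top\Sigma_kP_k,\qquad U=\operatorname{tr}(M^{-1}\Gamma).$$
Since each $P_k$ is onto, $U$ is comparable to $\sum_k\operatorname{tr}\Sigma_k$. With $\ell=\sum_k\lambda_kP_k^\top\epsilon_k$, define
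$$
\begin{aligned}
\Phi_s(y)&=-e^{-2s}\sum_k\lambda_k\log\int \exp\big(-\tfrac12e^{2s}|T_ky-x|^2\big)\mu_k(dx)-\langle\ell,y\rangle,\\
Q_a(y)&=\tfrac12\sum_k\lambda_k|T_ky-a_k|^2-\langle\ell,y\rangle,\qquad \Phi=\min_{a\in A}Q_a .
\end{aligned}
$$
Each $Q_a$ equals $\frac12|y-\beta(a)|_M^2$ plus a constant that is continuous in $a$. In particular, $\Phi$ is bounded below.

**Lemma 2.5.** *We have $\nabla\Phi_s=M(y-D)$ and $\nabla D=e^{2s}M^{-1}\Gamma$. Hence $\psi_s=\frac12|\cdot|_M^2-\Phi_s$ is convex with gradient $MD$, and*
$$\operatorname{div}D=e^{2s}U.$$
*As $s\to\infty$, $\Phi_s$ decreases to $\Phi$, locally uniformly.*

## 3. Theory for Compactly Supported Data

We state the general theorem in Subsection 3.1, discuss it in Subsection 3.2, and prove it in Subsection 3.3.

### 3.1. Set-Up and Main Theorem

A tuple $a\in A$ is *nearest to $y$* if each $a_k$ is a nearest point of $A_k$ to $T_ky$. Equivalently, $Q_a(y)=\Phi(y)$. The set of *consistent barycenters* is
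$$\mathcal Z=\{\beta(a): a\in A\text{ is nearest to }\beta(a)\}.$$
Along a trajectory, set
$$V(S)=\int_{s_0}^Se^{2s}\,U(y(s),s)\,ds.$$

**Assumption 3.1.** Each $A_k$ is subanalytic. For some $m\ge0$, we have $\mu_k(B(x,r))\ge cr^m$ for all $k$, $x\in A_k$ and $r\in(0,1]$.

This holds for finite data, and for densities bounded below on compact analytic submanifolds.

**Theorem 3.2.** *Let $y$ solve (2.1) with any $\alpha\ge0$.*

*(i) For every $S\ge s_0$,*
$$
\mathbb E\,V(S)\le\frac d{1+\alpha}\log\Big(1+\frac{R\,e^{(1+\alpha)(S-s_0)}}{\varsigma\sqrt d}\Big).
$$

*(ii) Almost surely, the trajectory is bounded and all its limit points lie in $\mathcal Z$.*

*(iii) Under Assumption 3.1, $y(s)$ converges almost surely to a point of $\mathcal Z$.*

*(iv) Any neighborhood of a strict local minimizer of $\Phi$ contains $y(s)$ for all large $s$ with positive probability.*

### 3.2. Discussion of Main Theorem

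At a critical point of $\Phi$, each expert may contribute any point in the convex hull of its nearest neighbors. Part (ii) removes the convex hull. Part (iv) shows that the sampler need not find a global minimizer, even when a point compatible with all the experts exists.

**Remark 3.3.** Part (i) gives a guarantee at positive noise. Draw $X_k$ independently from the posteriors. Then
$$\operatorname{dist}(D,\mathcal B)^2\le\mathbb E|\beta(X)-D|_M^2\le(\max_k\lambda_k)\,U.$$
Suppose $\lambda_k\le1$, as in Examples 2.2–2.4, and $R\le\sqrt d$, as for pixel values in $[-1,1]$. Run the ODE with $\varsigma=e^{-s_0}$, and stop at a uniformly random time in $[S-1,S]$, where $S\ge s_0+1$. With $\sigma=e^{-S}$,
$$\tfrac1d\,\mathbb E\operatorname{dist}(D,\mathcal B)^2\le e^2\sigma^2\log(1+1/\sigma).$$
This bound is independent of the dimension, the number of experts and the data.

**Example 3.4.** The weights must be positive. Let $\mu_1=\delta_0$, let $\mu_2$ be uniform on $\{\pm1\}$, and take $D=2m_1-m_2$. The ODE is $y'=-\tanh(e^{2s}y)-y$. Every solution tends to $0$, whereas $2a_1-a_2\in\{\pm1\}$.

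### 3.3. Analysis

*Proof of Theorem 3.2.* For (i), condition on $W$ and apply Lemma 3.5 to the map $F_S$ of Lemma 3.6.

The bound in (i) grows linearly in $S$, so $\int^\infty U\,ds<\infty$ almost surely. By Lemma 3.7, $y$ is bounded and $\int^\infty|D-y|^2ds<\infty$. Hence there are times $s_n\in[n,n+1]$ along which $U+|D-y|\to0$. Since $\int^\infty e^{-s}dW$ converges, (2.1) and the Cauchy–Schwarz inequality show that the oscillation of $y$ on $[n,n+1]$ tends to zero. Every limit point of $y$ is therefore a limit point of $y(s_n)$, and Lemma 3.8 gives (ii).

Under Assumption 3.1, the drift in (2.1) is integrable by Lemma 3.9. This gives (iii).

For (iv), take a small closed ball on which its center $z$ is the unique minimizer of $\Phi$. Let $4b>0$ be the minimum of $\Phi-\Phi(z)$ on its boundary. Choose $s_1$ so large that $\alpha e^{-2s_1}\operatorname{tr}M\le2b$, and that $\Phi_{s_1}<\Phi(z)+b$ on an open neighborhood $O$ of $z$ inside the ball. By Lemma 3.6, $y(s_1)\in O$ with positive probability. Condition on this event. The process $\Phi_s(y(s))-\Phi(z)$ is nonnegative until $y$ reaches the boundary, where it is at least $4b$. Optional stopping in (3.1) gives $4b\,\mathbb P(\text{exit})\le2b$. $\square$

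**Volume expansion.**

**Lemma 3.5.** *Let $F$ be a diffeomorphism of $\mathbb R^d$ with $J=\det\nabla F\ge1$ and $|F(x)-x|\le\rho$ for all $x$. If $X\sim\mathcal N(0,\varsigma^2I)$, then, for all $r,t>0$,*
$$
\mathbb E\log J(X)\le d\log\Big(1+\frac\rho{\varsigma\sqrt d}\Big),\qquad
\mathbb P\big(|X|\le r,\ \log J(X)\ge t\big)\le C(r+\rho)^de^{-t}.
$$

**Lemma 3.6.** *Fix the path of $W$ and put $\theta=1+\alpha$. The map*
$$F_S:\ y(s_0)\mapsto e^{\theta(S-s_0)}\big(y(S)-e^{-S}\zeta(S)\big)$$
*is a diffeomorphism of $\mathbb R^d$. Its Jacobian determinant is $e^{\theta V(S)}$, and $|F_S(x)-x|\le Re^{\theta(S-s_0)}$.*

**Dissipation and limit points.** Define
$$\Lambda=(1+\alpha)|D-y|_M^2+\alpha U,\qquad N(s)=\sqrt{2\alpha}\int_{s_0}^s\langle M(y-D),dW\rangle.$$

**Lemma 3.7.** *In integrated form on every time interval,*
$$
d\Phi_s(y(s))\le\big(-\Lambda+\alpha e^{-2s}\operatorname{tr}M\big)\,ds+e^{-s}dN. \tag{3.1}
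$$
*Almost surely, $y$ is bounded, $N$ converges, $\Phi_s(y(s))$ has a finite limit $\Phi_\infty$, and*
$$
\int_s^\infty\Lambda\,dt\le\Phi_s(y(s))-\Phi_\infty+o(e^{-s}). \tag{3.2}
$$

**Lemma 3.8.** *If $s_n\to\infty$, $y_n\to z$, $D(y_n,s_n)\to z$ and $U(y_n,s_n)\to0$, then $z\in\mathcal Z$.*

**Lemma 3.9.** *Under Assumption 3.1, $\int^\infty|D-y|\,ds<\infty$ almost surely.*

## 4. Theory for Empirical Data

For finite data we can say exactly which barycenters are generated. Subsections 4.1 and 4.2 state and discuss the result. Subsections 4.3 and 4.4 prove it for deterministic and stochastic samplers, respectively.

**Assumption 4.1.** Each $A_k$ is finite, and at least one contains two or more points.

This assumption is in force in Sections 4 and 5.

### 4.1. Set-Up and Main Theorem

The *cell* $\Omega(a)$ is the set of points whose unique nearest tuple is $a$. It is an open convex polyhedron, possibly empty. Define the *stable* and the *accessible* barycenters by
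$$
\mathcal Z_{\rm st}=\{\beta(a):\beta(a)\in\Omega(a)\},\qquad
\mathcal Z_{\rm acc}=\{\beta(a):\beta(a)\in\overline{\Omega(a)}\}.
$$
Then $\mathcal Z_{\rm st}\subseteq\mathcal Z_{\rm acc}\subseteq\mathcal Z$. By Lemma 4.4, $\mathcal Z_{\rm st}$ is the set of local minimizers of $\Phi$.

**Theorem 4.2.** *Each sampler of Subsection 2.1 converges almost surely to a limit $y^\star$.*

*(i) For the ODE and for DDIM, the support of $y^\star$ is exactly $\mathcal Z_{\rm acc}$. Moreover, $e^s(y(s)-y^\star)$ converges almost surely.*

*(ii) For every $\alpha>0$, the support of $y^\star$ is exactly $\mathcal Z_{\rm st}$. Moreover, $e^s(y(s)-y^\star)-\zeta(s)\to0$ almost surely.*

### 4.2. Discussion of Main Theorem

**Example 4.3.** Average two experts on $\mathbb R$ with equal weights, identity views, $A_1=\{0,4\}$ and $A_2=\{0,6\}$. The nonempty cells are $(-\infty,2)$, $(2,3)$ and $(3,\infty)$, with barycenters $0$, $2$ and $5$. The critical points of $\Phi$ are $0,2,3,5$. Deterministic samplers return exactly the values $0,2,5$, and stochastic samplers exactly $0,5$. Only $0$ belongs to both data sets.

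A tie at a barycenter confines some $\epsilon_k$ to a hyperplane. Thus $\mathcal Z=\mathcal Z_{\rm st}$ for almost every choice of perturbations in Example 2.4.

The proofs use the following notation, relative to a tuple $a$. A *rival* is a pair $j=(k,b)$ with $b\in A_k\setminus\{a_k\}$. Let $\lambda_j=\lambda_k$, let $w_j$ be the posterior weight of $b$ for expert $k$, and set
$$
f_j(y)=\tfrac12|T_ky-b|^2-\tfrac12|T_ky-a_k|^2,\qquad f=\min_jf_j,\qquad q=\sum_j\lambda_jw_j.
$$
Each $f_j$ is affine, with gradient $P_k^\top(a_k-b)\ne0$. Also, $\Omega(a)=\{f>0\}$, and $a$ is nearest to $y$ exactly when $f(y)\ge0$.

**Lemma 4.4.** *Let $z=\beta(a)$. For all $y$ and $s$,*
$$
M(D-z)=-\sum_j\lambda_jw_j\nabla f_j,\qquad |D-z|+U\le Cq,\qquad w_j\le Ce^{-e^{2s}f_j(y)}. \tag{4.1}
$$
*If $a$ is nearest to $y$, then*
$$
e^{-e^{2s}f(y)}\le CU,\qquad |D-z|\le CU. \tag{4.2}
$$
*Furthermore, $0\le\Phi_s-\Phi\le Ce^{-2s}$. The local minimizers of $\Phi$ are the points of $\mathcal Z_{\rm st}$, and all are strict.*

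### 4.3. Analysis: Deterministic Samplers

Write $v(s)=e^{2s}U(y(s),s)$.

*Proof of Theorem 4.2(i).* Suppose a trajectory never satisfies condition (4.3) of Lemma 4.6 at a grid time beyond $s^*$. By the first bound in Lemma 4.5, $v(\underline s)>\kappa\underline s$ outside a set of times of finite measure. Hence
$$\frac1S\int_{s_0}^S\log\big(1+v(\underline s)\big)\,ds\to\infty.$$
By Fatou's lemma and the second bound in Lemma 4.5, this has probability zero. Lemma 4.6 therefore applies almost surely. It gives the stated convergence and $y^\star\in\mathcal Z_{\rm acc}$.

Conversely, let $z=\beta(a)\in\overline{\Omega(a)}$. Choose a closed ball of positive radius inside $\Omega(a)\cap B(z,\eta/2)$. By (4.1), condition (4.3) holds throughout this ball at any sufficiently large grid time $s_1$. The preimage of the ball under $y(s_0)\mapsto y(s_1)$ has nonempty interior, and all trajectories starting there converge to $z$. $\square$

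**Lemma 4.5.** *For a deterministic sampler, $y(s_0)\mapsto y(S)$ is a diffeomorphism at each grid time $S$. Every trajectory satisfies*
$$\int_{s_0}^\infty|D(y(\underline s),\underline s)-y(\underline s)|^2ds<\infty.$$
*At grid times $S$,*
$$\mathbb E\int_{s_0}^S\log\big(1+v(\underline s)\big)\,ds\le C(1+S-s_0).$$

**Lemma 4.6.** *There are $\eta,\kappa,s^*>0$ with the following property. Suppose that, at a grid time $s_1\ge s^*$,*
$$
|D-y|\le\eta\qquad\text{and}\qquad v(s_1)\le\kappa s_1. \tag{4.3}
$$
*Let $a$ be nearest to $y(s_1)$ and let $z=\beta(a)$. Then $z\in\mathcal Z_{\rm acc}$, the quantity $e^s(y(s)-z)$ converges, and*
$$|D(y(s),s)-z|\le C\exp\big(-s_1e^{(s-s_1)/2}\big)\qquad\text{for all }s\ge s_1.$$

### 4.4. Analysis: Stochastic Samplers

*Proof of Theorem 4.2(ii).* By Theorem 3.2, the trajectory converges to a point of the finite set $\mathcal Z$, and each point of $\mathcal Z_{\rm st}$ has positive probability. Fix $z\in\mathcal Z$, with a tuple $a$ nearest to $z$ such that $\beta(a)=z$. We work on the event $y^\star=z$.

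Let $\mathcal E(s)=\Phi_s(y(s))-\Phi(z)$. By (3.2), $\liminf e^s\mathcal E(s)\ge0$. By (3.1) and Lemma 4.7(a), for all large $s$,
$$d(e^s\mathcal E)\le\big(-\tfrac12e^s\Lambda+Ce^{-s}\big)\,ds+dN.$$
Since $N$ converges, $\int^\infty e^s\Lambda\,ds<\infty$. Lemma 4.7(b) then gives
$$
\int^\infty e^s|D-z|\,ds<\infty. \tag{4.4}
$$
The process $\xi=e^s(y-z)$ satisfies
$$(\xi-\zeta)'=-\alpha(\xi-\zeta)+(1+\alpha)e^s(D-z).$$
Thus $\xi-\zeta\to0$.

Suppose $z\notin\mathcal Z_{\rm st}$, so that $f_j(z)=0$ for some rival $j$. Choose a ball on which $\langle\nabla f_j,\cdot\rangle\le-2$. By ergodicity, $\zeta$ almost surely spends infinite time in this ball. At all sufficiently late such times, $\xi$ is bounded and Lemma 4.7(c) gives $\langle M(D-z),\xi\rangle\ge\lambda_j$. Hence $|D-z|\ge c$ on a set of infinite measure, contradicting (4.4). The event $y^\star=z$ is therefore null. $\square$

**Lemma 4.7.** *Let $\alpha>0$ and let $a$ be nearest to $z=\beta(a)$. For $y$ in a neighborhood of $z$ and all $s\ge s_0$:*

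*(a) $\Phi_s(y)-\Phi(z)\le\frac12\Lambda+Ce^{-2s}$;*

*(b) $|D-z|\le C\Lambda$;*

*(c) if $f_j(z)=0$, then $\langle M(D-z),y-z\rangle\ge-\lambda_j\langle\nabla f_j,y-z\rangle-Ce^{-2s}$.*

## 5. Early Stopping

In practice a sampler stops at a positive noise level $\sigma=e^{-S}$ and returns the denoised state. For the ODE, define
$$p_\delta(S)=\mathbb P\big(|D(y(S),S)-y^\star|>\delta\big).$$
Its decay is governed by whether the two supports in Theorem 4.2 agree. Constants in this section may depend on $\delta$.

**Theorem 5.1.** *Let $\delta>0$ be sufficiently small. For all sufficiently large $S$,*
$$
\begin{aligned}
ce^{2S}&\le-\log p_\delta(S)\le Ce^{2S}&&\text{if }\mathcal Z_{\rm acc}=\mathcal Z_{\rm st},\\
cS^2&\le-\log p_\delta(S)\le CS^2&&\text{if }\mathcal Z_{\rm acc}\ne\mathcal Z_{\rm st}.
\end{aligned}
$$

*Proof.* We first bound $p_\delta$ from above. Let $S'\in[S/2,S]$. Outside an event of probability at most $\exp(-ce^{2S'})$, we have $|y(s_0)|\le e^{S'-s_0}$, and hence $|y(S')|\le R+1$. Then (3.1) gives
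$$\int_{S'}^\infty|D-y|^2ds\le C_0,$$
with $C_0$ independent of $S'$. By Lemma 4.6, an error greater than $\delta$ requires that (4.3) fail throughout $[S',S]$.

In general, take $S'=S/2$. Failure of (4.3) forces $v(s)>\kappa s$ on $[S',S]$, outside a set of measure at most $C_0/\eta^2$. Thus $V(S)\ge cS^2$.

If $\mathcal Z_{\rm acc}=\mathcal Z_{\rm st}$, take $S'=S-1-C_0/\eta_1^2$, with $\eta_1$ from Lemma 5.2. Then $U>\eta_1$ on a subset of $[S',S]$ of measure at least one. Thus $V(S)\ge ce^{2S}$.

By Lemmas 3.5 and 3.6,
$$\mathbb P\big(|y(s_0)|\le e^{S'-s_0},\ V(S)\ge t\big)\le Ce^{dS-t}.$$
This proves both upper bounds on $p_\delta$.

For the lower bounds, let $\varphi$ be the density of $y(s_0)$. By Lemma 3.6, the density of $y(S)$ at the endpoint of a trajectory is
$$\varphi(y(s_0))\,e^{d(S-s_0)-V(S)}.$$
Since $y^\star\in\mathcal B$ almost surely, integrating this density over the ball in Lemma 5.3 gives the result. $\square$

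**Lemma 5.2.** *If $\mathcal Z_{\rm acc}=\mathcal Z_{\rm st}$, there is $\eta_1>0$ such that, at all sufficiently large times, $|D-y|\le\eta_1$ and $U\le\eta_1$ imply (4.3).*

**Lemma 5.3.** *For small $\delta$ and large $S$, there is a ball of radius $ce^{-2S}$ on which $\operatorname{dist}(D(\cdot,S),\mathcal B)>\delta$. Every trajectory in this ball at time $S$ satisfies $|y(s_0)|\le Ce^S$ and $V(S)\le Ce^{2S}$. If $\mathcal Z_{\rm acc}\ne\mathcal Z_{\rm st}$, the ball can be chosen so that $|y(s_0)|\le C$ and $V(S)\le CS^2$.*

## 6. Discussion and Future Work

Averaging destroys the time-reversal identity behind diffusion models, but it preserves the link between divergence and posterior variance. That link is enough to identify the output. Each expert almost surely contributes a genuine data point, although the experts need not agree. For finite data, every local minimizer of their disagreement energy $\Phi$ is generated with positive probability.

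The results concern exact denoisers with fixed views and positive weights. The constants in Sections 4 and 5 depend on the data, unlike those in Remark 3.3. Without Assumption 3.1 we characterize the limit points but do not prove that there is only one. It would be of interest to estimate the probabilities of the individual barycenters, and to find the early stopping rate for stochastic samplers.

## A. Proofs of Lemmas Underlying Main Results

### A.1. Compactly Supported Data

*Proof of Lemma 2.5.* Differentiation under the integral gives
$$\nabla\Phi_s=\sum_k\lambda_kP_k^\top(T_ky-m_k)-\ell=M(y-D),\qquad \nabla m_k=e^{2s}\Sigma_kP_k.$$
In particular, $\nabla^2\psi_s=e^{2s}\Gamma\succeq0$. The $k$th term of $\Phi_s$ is $-\lambda_k\log\|e^{-|T_ky-\cdot|^2/2}\|_{L^p(\mu_k)}$ with $p=e^{2s}$. These norms increase to the maximum over $A_k$. Dini's theorem gives local uniformity. $\square$

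*Proof of Lemma 3.5.* Let $\varphi$ be the density of $X$. Let $\pi$ be the density of $\mathcal N(0,\tau^2I)$, where $\tau=\varsigma+\rho/\sqrt d$. By Jensen's inequality and a change of variables,
$$\mathbb E\log\frac{\pi(F(X))J(X)}{\varphi(X)}\le\log\int\pi(F(x))J(x)\,dx=0.$$
Since $\mathbb E|F(X)|^2\le d\tau^2$, this yields $\mathbb E\log J\le d\log(\tau/\varsigma)$. The second bound follows from Markov's inequality, because $\varphi$ is bounded and $\int_{B(0,r)}J\le\operatorname{vol}B(0,r+\rho)$. $\square$

*Proof of Lemma 3.6.* The process $x=y-e^{-s}\zeta$ solves
$$x'=\theta\big(D(x+e^{-s}\zeta,s)-x\big).$$
This field is continuous in time and smooth in space, and is globally Lipschitz in space on bounded time intervals. Its flow is therefore a diffeomorphism. Its divergence is $\theta(e^{2s}U-d)$, so Liouville's formula gives the determinant. The displacement bound follows from
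$$
y(S)=e^{-\theta(S-s_0)}y(s_0)+\theta\int_{s_0}^Se^{-\theta(S-s)}D\,ds+e^{-S}\zeta(S) \tag{A.1}
$$
and $|D|\le R$. $\square$

*Proof of Lemma 3.7.* By Itô's formula and Lemma 2.5, the drift of $\Phi_s(y(s))$ is
$$\partial_s\Phi_s-(1+\alpha)|D-y|_M^2+\alpha e^{-2s}\operatorname{tr}M-\alpha\operatorname{tr}\Gamma.$$
Since $\partial_s\Phi_s\le0$ and $\operatorname{tr}\Gamma\ge U$, we obtain (3.1).

By (A.1), $y$ is bounded almost surely and in $L^2$. Taking expectations in (3.1), and using $\Phi_s\ge\inf\Phi$, gives $\mathbb E\int^\infty\Lambda\,ds<\infty$. Thus $N$ is an $L^2$-bounded martingale, and so is $\int e^{-s}dN$. By (3.1), $\Phi_s(y(s))$ is the sum of a convergent process and a nonincreasing one. It is bounded below, so it converges.

To obtain (3.2), integrate (3.1) over $[s,\infty)$ and note that
$$e^s\int_s^\infty e^{-t}dN(t)=\int_s^\infty e^{s-t}\big(N(t)-N(s)\big)\,dt\to0.\qquad\square$$

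*Proof of Lemma 3.8.* Fix $k$ and $b>0$, and let $r=\operatorname{dist}(T_kz,A_k)$. The set $\{x:|T_kz-x|^2<r^2+b\}$ has positive $\mu_k$-mass. For large $n$, the posterior mass of $\{x:|T_kz-x|^2\ge r^2+4b\}$ is therefore at most $C_b\exp(-be^{2s_n}/2)$.

Pass to a subsequence along which all $K$ posteriors converge weakly. The $k$th limit is supported on the nearest points to $T_kz$. It has zero variance, so it is a point mass at some nearest point $a_k$. Hence $z=\lim D(y_n,s_n)=\beta(a)$. $\square$

*Proof of Lemma 3.9.* We use two published results.

* **Brøndsted–Rockafellar theorem [20].** Let $\psi:\mathbb R^d\to\mathbb R$ be convex, and suppose $\psi\ge\psi(y)+\langle p_0,\cdot-y\rangle-\varepsilon$. Then there are $x$ and $p\in\partial\psi(x)$ with $|x-y|\le\sqrt\varepsilon$ and $|p-p_0|\le\sqrt\varepsilon$.
* **Łojasiewicz inequality [19].** Let $\Phi$ be locally Lipschitz and globally subanalytic. Given a bounded set and a level $L$, there is $\vartheta\in[\frac12,1)$ such that $|\Phi(x)-L|^\vartheta\le C|p|$. This holds for all $x$ in the set with $\Phi(x)$ sufficiently close to $L$, and all Clarke subgradients $p$ at $x$.

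Our $\Phi$ satisfies these hypotheses because the $A_k$ are compact and subanalytic. Fix a trajectory satisfying Lemma 3.7; constants may depend on it.

Restrict each integral in $\Phi_s$ to a ball of radius $e^{-2s}$ about a nearest point. The mass bound gives $\Phi_s(y)-\Phi(y)\le Cse^{-2s}\le e^{-s}$ for large $s$. The function $\psi=\frac12|\cdot|_M^2-\Phi$ is convex and dominates $\psi_s$. The first result therefore applies with $p_0=MD$ and $\varepsilon=e^{-s}$.

For the resulting pair $(x,p)$, the vector $Mx-p$ is a Clarke subgradient of $\Phi$ at $x$, and
$$|Mx-p|\le C\big(|D-y|+e^{-s/2}\big),\qquad|\Phi(x)-\Phi_s(y)|\le Ce^{-s/2}.$$
In particular, $\Phi(x)\to\Phi_\infty$. Set $r(s)=|D-y|+e^{-s/4}$ and $I(s)=\int_s^\infty r^2dt$. By (3.2),
$$I(s)\le2|\Phi(x)-\Phi_\infty|+Ce^{-s/2}.$$
The second result, with $L=\Phi_\infty$, gives $I^\vartheta\le Cr$ for large $s$. Hence
$$-(I^{1-\vartheta})'=(1-\vartheta)\,r^2I^{-\vartheta}\ge cr,$$
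and $r$ is integrable. $\square$

### A.2. Empirical Data

*Proof of Lemma 4.4.* Let $\omega_k$ be the posterior weight of $a_k$. For $j=(k,b)$,
$$w_j=\omega_k\frac{\mu_k(b)}{\mu_k(a_k)}e^{-e^{2s}f_j(y)}.$$
Also, $m_k-a_k=\sum_bw_{(k,b)}(b-a_k)$ and $\operatorname{tr}\Sigma_k\le C(1-\omega_k)$. These facts give (4.1).

If $a$ is nearest to $y$, then $\omega_k\ge\mu_k(a_k)$. Since $\operatorname{tr}\Sigma_k\ge\omega_kw_j|a_k-b|^2$, we obtain the first bound in (4.2). The second then follows from (4.1). Keeping only a nearest atom in each integral gives the bound on $\Phi_s-\Phi$.

Near a point $\beta(a)\in\Omega(a)$ we have $\Phi=Q_a$, so that point is a strict local minimizer. Conversely, let $z$ be a local minimizer. It locally minimizes $Q_a$ for every tuple $a$ nearest to $z$, so all such tuples have barycenter $z$. These tuples form a product set, and changing a single entry changes the barycenter because $P_k^\top$ is injective. The nearest tuple is therefore unique, and $z\in\mathcal Z_{\rm st}$. $\square$

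*Proof of Lemma 4.5.* For the ODE, the claims follow from Lemmas 3.6 and 3.7, Theorem 3.2(i), and $\log(1+v)\le v$.

For DDIM, note that $e^{-h}(t_{n+1}-t_n)\le\gamma_n<1$. Since $\nabla^2\Phi_s\preceq M$ and $\Phi_s$ is nonincreasing in $s$,
$$\Phi_{t_{n+1}}(y_{n+1})\le\Phi_{t_n}(y_n)-\tfrac12\gamma_n|D(y_n,t_n)-y_n|_M^2.$$
Summation gives the first bound.

Each step is $M^{-1}$ times the gradient of the smooth, strongly convex function $\frac{1-\gamma_n}2|\cdot|_M^2+\gamma_n\psi_{t_n}$. It is thus a diffeomorphism. By (2.2), the map $y_0\mapsto e^{t_n-s_0}y_n$ moves points by at most $Re^{t_n-s_0}$. The eigenvalues of $M^{-1}\Gamma$ are nonnegative, so step $n$ multiplies the Jacobian determinant of this map by
$$\det\Big(I+\frac{\gamma_n}{1-\gamma_n}e^{2t_n}M^{-1}\Gamma\Big)\ge1+\gamma_nv(t_n)\ge\big(1+v(t_n)\big)^{\gamma_n}.$$
Lemma 3.5 now gives the second bound. $\square$

*Proof of Lemma 4.6.* There are finitely many tuples. We may thus choose $\eta$ so that, whenever $f(\beta(a))<0$, we have $f<0$ within distance $2\eta$ of $\beta(a)$.

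Let $G=e^{2s_1}f(y(s_1))$. By (4.2) and (4.3),
$$
e^{-G}\le C\kappa s_1e^{-2s_1}. \tag{A.2}
$$
For large $s^*$, it follows that $G\ge s_1\ge4$ and $|y(s_1)-z|\le\eta+CU\le2\eta$. Hence $f(z)\ge0$. Since $f$ is concave and $f(y(s_1))>0$, we have $z\in\overline{\Omega(a)}$.

Put $\phi_j(s)=e^sf_j(y(s))$ and $b(s)=Ge^{-(s+s_1)/2}$. We claim that $\phi_j\ge b$ on $[s_1,\infty)$ for all $j$. This holds at $s_1$. If it holds at $\underline s$, then (4.1), (A.2) and $G\ge s_1\ge4$ give
$$
|D(y(\underline s),\underline s)-z|\le C\exp\big(-Ge^{(\underline s-s_1)/2}\big)\le Ce^{-G-2(\underline s-s_1)}\le C\kappa Ge^{2h-2s},
$$
with $C$ independent of $\kappa$. Since $f_j$ is affine and $f_j(z)\ge0$, equation (2.2) gives, for small $\kappa$,
$$
\phi_j'(s)=e^sf_j\big(D(y(\underline s),\underline s)\big)\ge-C\kappa e^{2h}Ge^{-s}>-\tfrac12Ge^{-s}\ge b'(s).
$$
For DDIM, the claim follows by induction over the steps. For the ODE, it follows by continuation, since the last inequality chain is strict.

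Thus $e^{2s}f(y(s))\ge s_1e^{(s-s_1)/2}$, and (4.1) gives the bound on $D-z$. The derivative of $e^s(y-z)$ is $e^s(D(y(\underline s),\underline s)-z)$, which is integrable by that bound. $\square$

*Proof of Lemma 4.7.* Let $z'$ be the barycenter of a tuple nearest to $y$, so that $|D-z'|\le CU$. For $y$ close to $z$, the point $z$ is the closest point of $\mathcal B$ in the norm $|\cdot|_M$. Hence
$$
|y-z|_M\le|y-z'|_M\le|D-y|_M+CU. \tag{A.3}
$$
Multiplying by $|y-z|_M$ and using Young's inequality gives
$$\tfrac12|y-z|_M^2\le\tfrac12|D-y|_M^2+C|y-z|_MU\le\tfrac12\Lambda$$
in a small neighborhood. Since $\Phi\le Q_a=\Phi(z)+\frac12|\cdot-z|_M^2$, part (a) follows.

If $z'=z$, part (b) follows from $|D-z|\le CU$. Otherwise $|y-z'|_M\ge c$, and (A.3) gives $\Lambda\ge c$. Part (b) then follows from $|D-z|\le2R$.

For (c), the function $\chi=Q_a-\Phi_s$ is convex, with gradient $M(D-z)$ and $\chi(z)\le0$. Replacing one entry of $a$ by the rival $j$ shows that $\Phi\le Q_a+\lambda_jf_j$. Therefore
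$$\langle M(D-z),y-z\rangle\ge\chi(y)-\chi(z)\ge-\lambda_jf_j(y)-Ce^{-2s},$$
and $f_j(y)=\langle\nabla f_j,y-z\rangle$. $\square$

### A.3. Early Stopping

*Proof of Lemma 5.2.* Let $a$ be nearest to $y$ and let $z=\beta(a)$. For small $\eta_1\le\eta$, (4.2) gives $f(y)>0$ and $|y-z|\le C\eta_1\le2\eta$. As in the proof of Lemma 4.6, $z\in\overline{\Omega(a)}$.

By hypothesis $z\in\mathcal Z_{\rm st}$, so its nearest tuple is unique and $f(z)>0$. Decreasing $\eta_1$ gives $f(y)\ge c$, uniformly over the finitely many tuples. By (4.1), $e^{2s}U\le Ce^{2s}\exp(-ce^{2s})$, which is at most $\kappa s$ for large $s$. $\square$

*Proof of Lemma 5.3.* Take $4\delta$ smaller than the least distance between points of $\mathcal B$. Suppose $|D(x,S)-z|=2\delta$ for some $z\in\mathcal B$. Since $D(\cdot,S)$ is $Ce^{2S}$-Lipschitz, a ball of radius $ce^{-2S}$ about $x$ satisfies $\operatorname{dist}(D,\mathcal B)>\delta$. It remains to choose $x$.

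**General case.** The cells have dense union, each $P_k$ is onto, and some $A_k$ has two points. There are therefore two nonempty cells $\Omega(a)$ and $\Omega(a')$. Their barycenters differ, since $Q_a-Q_{a'}$ takes both signs and so is not constant.

Fix a segment joining the two cells. At its endpoints, $D(\cdot,S)$ tends to $\beta(a)$ and $\beta(a')$. For large $S$, the intermediate value theorem supplies $x$ on the segment, with $z=\beta(a)$. Equation (A.1) gives $|y(s_0)|\le Ce^S$, and boundedness of $U$ gives $V(S)\le Ce^{2S}$.

**Boundary case: choice of the ball.** Let $z=\beta(a)\in\partial\Omega(a)$, and choose $u$ with $z+u\in\Omega(a)$. Call a rival *tied* if $f_j(z)=0$. There is at least one, and each satisfies $\langle\nabla f_j,u\rangle>0$. Near $z$, all other rivals have weight at most $C\exp(-ce^{2s})$. Taking the inner product of the identity in (4.1) with $u$ gives
$$
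|D-z|\ge cq-Ce^{-2s}\qquad\text{near }z. \tag{A.4}
$$
At $y=z$ we have $q\ge c$, so $|D-z|>2\delta$ for small $\delta$ and large $S$. At $y=z+te^{-2S}u$, concavity gives $e^{2S}f(y)\ge tf(z+u)$. By (4.1), $|D-z|<\delta$ there for a large fixed $t$. We may thus choose $x$ between these two points, and the ball lies within distance $Ce^{-2S}$ of $z$.

**Boundary case: the backward trajectory.** By Theorem 4.2(i), some trajectory $\bar y$ satisfies $|\bar y(s)-z|\le Ce^{-s}$ for all $s\ge s_0$. For any trajectory $y$, convexity of $\psi_s$ gives
$$\frac d{ds}\big(e^{2s}|y-\bar y|_M^2\big)=2e^{2s}\big\langle y-\bar y,\nabla\psi_s(y)-\nabla\psi_s(\bar y)\big\rangle\ge0.$$
If $y(S)$ lies in the ball, it follows that $|y(s)-z|\le Ce^{-s}$ on $[s_0,S]$. In particular, $|y(s_0)|\le C$. Also, (A.4) applies on $[s_2,S]$ for some $s_2\ge\max(1,s_0)$ independent of $S$.

**Boundary case: the bound on $V$.** Let $H=-\sum_k\lambda_k\log\omega_k$, where $\omega_k$ is the posterior weight of $a_k$. Then $q=\sum_k\lambda_k(1-\omega_k)$ is comparable to $\min(H,1)$. Moreover, $H(S)\le C$, since $e^{2S}f\ge-C$ on the ball.

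The quantities $g_j=e^{2s}f_j(y)$ satisfy $g_j'=g_j+e^{2s}f_j(D)$. Using (4.1),
$$
H'=-\sum_j\lambda_jw_jg_j'=e^{2s}|D-z|_M^2-\sum_j\lambda_jw_j\big(g_j+e^{2s}f_j(z)\big).
$$
Untied rivals contribute $O(e^{-2s})$ to the last sum. For a tied rival, separating the cases $g_j\le4s$ and $g_j>4s$ gives $w_jg_j\le4sw_j+Ce^{-2s}$. Together with (A.4), this yields
$$H'\ge ce^{2s}q^2-Cs\,(q+e^{-2s})\qquad\text{on }[s_2,S].$$

Enlarge $s_2$ so that $H'>0$ whenever $H\ge1$. Then $H\le\max(1,H(S))\le C$ on $[s_2,S]$, so $q$ is comparable to $H$ there. The function $\tilde H=H+e^{-2s}$ therefore satisfies
$$(\log\tilde H)'\ge ce^{2s}\tilde H-Cs.$$
Integrating, with $\tilde H(S)\le C$ and $\tilde H(s_2)\ge e^{-2s_2}$, gives $\int_{s_2}^Se^{2s}\tilde H\,ds\le CS^2$. Since $U\le Cq\le C\tilde H$ and $V(s_2)\le C$, we conclude that $V(S)\le CS^2$. $\square$
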